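\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}

\newcommand{\B}{\mathscr{B}}
\newcommand{\Cb}{\mathscr{C}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Base-extension Semantics for Lemmon--Scott and Other Normal Modal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Base-extension Semantics for Normal Modal Logics}
\institute{}
\maketitle

\begin{abstract}
Base-extension semantics explains validity by derivability in bases of atomic
rules. Eckhardt and Pym added a relation between bases in order to treat the
modal logics $K$, $KT$, $K4$, and $S4$ and, under different constraints, $S5$.
We keep their bases and validity clauses and give a single new notion of modal
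relation. Imposing the frame conditions of a logic on these relations yields a
sound and complete semantics for every Lemmon--Scott logic, and so for the whole
modal cube. It does so for every normal extension of $K5$, and for every
canonical logic that contains either $T$ or none of the formulas
$\square p\wedge\dots\wedge\square^n p\to p$. A normal logic that omits $D$, or
contains $T$, $4$, or $5$, is captured in this way iff it is complete for its
Kripke frames of cardinality at most $2^{\aleph_0}$. We also give a Sahlqvist
logic containing $\square\square p\to p$ for which, with these bases and
clauses, no class of relations satisfying its frame conditions gives a sound and
complete semantics.
\end{abstract}

\section{Introduction}

Proof-theoretic semantics seeks to explain the logical constants by their role
in inference. One strand of it, going back to Prawitz \cite{Prawitz} and Dummett
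\cite{Dummett}, asks when an argument is valid. Another, base-extension
semantics (B-eS), asks when a formula is valid. It starts from derivability in a
set of atomic rules, called a base, and interprets the connectives by
quantifying over larger bases. Sandqvist obtained classical logic in this way
from production rules \cite{Sandqvist2009}, and intuitionistic logic from rules
that may discharge assumptions \cite{Sandqvist2015}. Makinson \cite{Makinson}
related the classical semantics to two-valued valuations.

Eckhardt and Pym \cite{EP} brought modalities into the classical setting. They
interpret $\square$ by a \emph{modal relation} on the set of all bases, and they
select a logic by imposing its Kripke frame conditions on that relation. Their
main theorem states soundness and completeness for $K$, $KT$, $K4$, and $S4$.
They leave open whether one definition of modal relation can serve the euclidean
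logics as well, and they propose looking for results in the manner of
Sahlqvist's theorem \cite[Sections 7 and 8]{EP}. A sequel \cite{EPS5}, which is
the basis of their treatment of public announcements \cite{EPPAL}, handles
multi-agent $S5$ with a different definition. Its proofs rely on symmetry and do
not apply to the first four logics. Buzoku and Pym \cite{BP} treat combinations
of six frame conditions for \emph{intuitionistic} modal logic, using a different
kind of base, with labelled atoms and relational assumptions.

We address both questions of \cite{EP}. We change only the definition of modal
relation, and we say that a normal logic is \emph{captured} if its theorems are
exactly the formulas valid for the modal relations that satisfy its frame
conditions. Write $T_n$ for $\square p\wedge\dots\wedge\square^np\to p$, so that
$T_1$ is $T$. Our main result, Theorem~\ref{thm:main}, has the following
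consequences.
\begin{itemize}
\item Every Lemmon--Scott logic is captured, as is the logic of every class of
frames defined by equality-free Horn sentences. This includes all fifteen logics
axiomatized by $D$, $T$, $B$, $4$, and $5$, and so answers the first question.
\item A logic that omits $D$, or contains one of $T$, $4$, and $5$, is captured
iff it is complete for its frames of cardinality at most $2^{\aleph_0}$. This
covers $GL$, $Grz$, and all normal extensions of $K5$ and of $S4.3$.
\item A canonical logic, and in particular a Sahlqvist logic, is captured if it
contains $T_1$ or contains no $T_n$.
\end{itemize}
In the last statement, $T_1$ cannot be replaced by $T_2$.
Theorem~\ref{thm:negative} gives a Sahlqvist logic containing $T_2$ that is not
captured, and that would not be captured under any other definition of modal
relation.

It is easy to place a Kripke model on the maximally-consistent bases. The
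difficulty is that the frame conditions must hold at all other bases too,
without affecting which formulas are valid. Both our positive and our negative
results rest on the fact that the valuations respecting a base are closed under
intersection.

Sections~\ref{sec:classical} and~\ref{sec:kripke} collect what we need about
classical B-eS and Kripke semantics. Section~\ref{sec:modal} defines modal
relations and compares them with those of \cite{EP}, which need repair even for
$K$. Section~\ref{sec:main} proves soundness and completeness,\footnote{We use
these terms as in \cite{Makinson,EP}: the semantics is \emph{complete} if every
theorem is valid, and \emph{sound} if every valid formula is a theorem. Numbered
references to \cite{EP,EPS5} are to the arXiv versions.} and
Section~\ref{sec:multi} extends two of the cases to several modalities.
Section~\ref{sec:negative} contains the counterexample.

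\section{Classical Base-extension Semantics}\label{sec:classical}

Fix a countably infinite set $\At$ of atoms, and write $\cc=2^{\aleph_0}$.

\begin{definition}
A \emph{base rule} has the form $p_1,\dots,p_n\Rightarrow p$, where $n\geq0$ and
$p_1,\dots,p_n,p$ are atoms. A \emph{base} is a set of base rules, and $\Omega$
is the set of all bases. We write $\overline{\B}$ for the least set of atoms
closed under the rules of $\B$. The base $\B$ is \emph{consistent} if
$\overline{\B}\neq\At$, and \emph{maximally-consistent} if it is consistent and
has no consistent proper extension.
\end{definition}

Following Makinson \cite{Makinson}, we study bases through valuations. By a
\emph{valuation} we mean a proper subset of $\At$, and $X$ is the set of
valuations. Both $X$ and $\Omega$ have cardinality $\cc$. For $v\in X$, let
$\M_v$ be the set of all rules under which $v$ is closed. For a base $\B$, put
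\[
[\B]=\{v\in X:\B\subseteq\M_v\}.
\]
If $\B\subseteq\Cb$, then $[\Cb]\subseteq[\B]$. The next lemma consists of
elementary facts about Horn clauses; for the first two, compare \cite{Makinson}.

\begin{lemma}\label{lem:bases}
Let $\B$ be a base and $u,v\in X$.
\begin{enumerate}
\item $p\in\overline{\B}$ iff $p$ belongs to every member of $[\B]$. In
particular, $\B$ is consistent iff $[\B]\neq\emptyset$.
\item $[\M_v]=\{v\}$, and $v\mapsto\M_v$ is a bijection from $X$ onto the
maximally-consistent bases.
\item If $u,v\in[\B]$, then $u\cap v\in[\B]$. Moreover,
$[\M_u\cap\M_v]=\{u,v,u\cap v\}$.
\item There are exactly $\cc$ bases $\Cb$ that are not maximally-consistent and
satisfy $[\Cb]=[\B]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The sets closed under $\B$ are $\At$ and the members of $[\B]$, and
$\overline{\B}$ is the least of them.

(2) Let $w\in[\M_v]$. The rules $\Rightarrow p$ for $p\in v$ give
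$v\subseteq w$. If $p\in w\setminus v$, then $\M_v$ contains $p\Rightarrow q$
for every $q$, so $w=\At$, which is excluded. Hence $[\M_v]=\{v\}$. Any proper
extension $\Cb$ of $\M_v$ therefore has $[\Cb]=\emptyset$. Conversely, by (1),
every consistent base is contained in some $\M_v$.

(3) An intersection of sets closed under a rule is closed under it. Now let
$w\in[\M_u\cap\M_v]$. If there were $p\in w\setminus u$ and
$p'\in w\setminus v$, the rules $p,p'\Rightarrow q$ would give $w=\At$. So we
may assume $w\subseteq u$. The rules $\Rightarrow p$ for $p\in u\cap v$ give
$u\cap v\subseteq w$. If $w\neq u\cap v$, pick $p\in w\setminus v$. The rules
$p\Rightarrow q$ for $q\in u$ then give $w=u$.

(4) The rules $p\Rightarrow p$ belong to every $\M_v$. Remove all of them from
$\B$, and then add any proper subset of them. This produces $\cc$ bases as
required. \qed
\end{proof}

\section{Kripke Semantics and Hilbert Systems for Modal Logic}\label{sec:kripke}

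Formulas are given by
\[
\phi::=p\mid\bot\mid\phi\to\phi\mid\square\phi .
\]
We put $\neg\phi=\phi\to\bot$ and $\lozenge\phi=\neg\square\neg\phi$, and define
the other connectives classically. We abbreviate
$\phi\wedge\square\phi\wedge\dots\wedge\square^n\phi$ by $\square^{\leq n}\phi$.

A \emph{(normal) logic} $\gamma$ is a set of formulas, called its theorems, that
contains the tautologies and $\square(p\to q)\to(\square p\to\square q)$ and is
closed under modus ponens, necessitation, and substitution. We write
$\Gamma\vdash^\gamma\phi$ if $\bigwedge\Gamma_0\to\phi$ is a theorem for some
finite $\Gamma_0\subseteq\Gamma$.

Frames $F=\langle W,R\rangle$, models $\langle F,V\rangle$, and truth $\vDash$
are as usual \cite{BdRV}. For $A\subseteq W$, the set of successors of members
of $A$ is $R(A)$. A world $w$ \emph{lies on a cycle} if $R^nww$ for some
$n\geq1$. A frame is \emph{universal} if $R=W\times W$. In a direct product of
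frames, two tuples are related iff they are related in every coordinate. A class
of frames is \emph{elementary} if it is defined by a set of first-order
sentences.

\begin{definition}
A \emph{$\gamma$-frame} is a frame on which all theorems of $\gamma$ are valid.
A frame is \emph{small} if it has at most $\cc$ worlds. We write
$\Gamma\vDash^\gamma\phi$ if, in every model on a small $\gamma$-frame, $\phi$
is true at every world at which all of $\Gamma$ is true. The logic $\gamma$ is
\emph{small-complete} if $\vDash^\gamma\phi$ implies $\phi\in\gamma$.
\end{definition}

We use the following standard facts \cite{BdRV,CZ}. Validity is preserved by
generated subframes, disjoint unions, and p-morphic images, and a frame is a
$\gamma$-frame iff all its point-generated subframes are. A logic is
\emph{canonical} if it is valid on its canonical frame. That frame is small, so
$\vdash^\gamma$ and $\vDash^\gamma$ coincide for canonical $\gamma$. Canonical
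logics and logics with the finite model property are therefore small-complete.
So is the logic of any elementary class, by the L\"owenheim--Skolem theorem. By
Sahlqvist's theorem \cite{Sahlqvist}, a logic axiomatized by Sahlqvist formulas
is canonical, and its frames form an elementary class.

A \emph{Lemmon--Scott logic} \cite{LS} is one axiomatized by any set of formulas
$\lozenge^k\square^lp\to\square^m\lozenge^np$ with $k,l,m,n\geq0$. Such a formula
is Sahlqvist and corresponds to the condition
\begin{equation}\label{eq:LS}
\forall x,y,z\,\bigl(R^kxy\wedge R^mxz\to\exists u\,(R^lyu\wedge R^nzu)\bigr),
\end{equation}
where $R^0$ is equality. The axioms $D$, $T$, $B$, $4$, and $5$ are of this
form. They correspond to serial, reflexive, symmetric, transitive, and euclidean
relations, respectively.

\section{Proof-theoretic Semantics for Modal Logic}\label{sec:modal}

The validity clauses are those of \cite[Definition 12]{EP}. They make sense for
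any relation on bases.

\begin{definition}\label{def:validity}
Let $\R$ be a binary relation on $\Omega$. Validity at $\B$ given $\R$ is
defined as follows:
\[
\begin{array}{l@{\quad}c@{\quad}l}
\Vdash_{\B,\R}p & \mbox{iff} & p\in\overline{\B}\\
\Vdash_{\B,\R}\bot & \mbox{iff} & \mbox{$\Vdash_{\B,\R}p$ for all $p\in\At$}\\
\Vdash_{\B,\R}\phi\to\psi & \mbox{iff} & \phi\Vdash_{\B,\R}\psi\\
\Vdash_{\B,\R}\square\phi & \mbox{iff} &
 \mbox{$\Vdash_{\D,\R}\phi$ whenever $\Cb\supseteq\B$ and $\R\Cb\D$}\\
\Gamma\Vdash_{\B,\R}\phi & \mbox{iff} &
 \mbox{$\Vdash_{\Cb,\R}\phi$ whenever $\Cb\supseteq\B$ and
 $\Vdash_{\Cb,\R}\psi$ for all $\psi\in\Gamma$.}
\end{array}
\]
\end{definition}

By inspection of the clauses, a formula that holds at a base holds at all its
extensions, whatever $\R$ is. We now say which relations we admit.

\begin{definition}\label{def:modal}
A relation $\R$ on $\Omega$ is a \emph{modal relation} if, whenever $\R\B\Cb$,
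\begin{enumerate}[label=(\alph*)]
\item $\B$ is consistent iff $\Cb$ is;
\item if $\B$ is maximally-consistent, then so is $\Cb$;
\item for every maximally-consistent $\Cb'\supseteq\Cb$, there is a
maximally-consistent $\B'\supseteq\B$ with $\R\B'\Cb'$.
\end{enumerate}
It is a \emph{$\gamma$-modal relation} if, in addition,
$\langle\Omega,\R\rangle$ is a $\gamma$-frame. We write
$\Gamma\Vdash^\gamma\phi$ if $\Gamma\Vdash_{\B,\R}\phi$ for all bases $\B$ and
all $\gamma$-modal relations $\R$. The logic $\gamma$ is \emph{captured} if its
theorems are exactly the $\phi$ with $\Vdash^\gamma\phi$.
\end{definition}

Thus, as in \cite{EP}, the frame conditions are imposed on all of $\Omega$. For
example, a $KD45$-modal relation is a serial, transitive, and euclidean modal
relation. Condition (b) says that what is possible from a complete base is
itself complete. Condition (c) says that every completion of a possibility is
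possible from some completion of the original base. A property of this kind is
derived from symmetry in the proof of \cite[Lemma 4.8]{EPS5}. Related conditions
connect accessibility with refinement in possibility semantics
\cite{Humberstone,Holliday}.

\begin{remark}\label{rem:old}
Definition 11 of \cite{EP} requires our (a), together with three further
conditions:
\begin{enumerate}[label=(\roman*)]
\item every inconsistent base has a successor;
\item if $\R\B\Cb$, with $\B$ consistent but not maximally so, then $\R\D\Cb$
for some $\D\supsetneq\B$;
\item if $\R\B\Cb$ and $\D\subseteq\B$, then $\R\D\Cb$.
\end{enumerate}
Read literally, these cannot all hold: by (a), (i), and (iii), the empty base has
an inconsistent successor, against (a). The constructions in \cite{EP} indicate
that (iii) is meant for consistent $\B$ only. Two problems remain on that
reading.

First, repeated use of (ii) need not reach a maximally-consistent base. Let
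$\R\B\Cb$ hold iff either $\B$ and $\Cb$ are both inconsistent, or $\B$ is finite
and $\Cb=\emptyset$. This relation is transitive and meets the conditions, and
$\square\bot$ holds at exactly the infinite bases. Every consistent base has an
infinite consistent extension, obtained by adding the rules $p\Rightarrow p$. So
$\neg\neg\square\bot$ holds at $\emptyset$, while $\square\bot$ does not.

Second, (iii) excludes $KTB$, by a collapse like the one observed for $S5$ in
\cite{EPS5}. If $\R$ is reflexive and symmetric, then (iii) gives
$\R\B\emptyset$ for every consistent $\B$. If $\square\phi$ holds at such a
$\B$, then $\phi$ holds at $\emptyset$ and hence everywhere. This makes the axiom
$4$ valid.

For these reasons we replace the definition, and none of our proofs relies on
the results of \cite{EP}.
\end{remark}

A modal relation $\R$ induces a relation $S_\R$ on $X$, given by $S_\R uv$ iff
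$\R\M_u\M_v$. Let $N_\R$ be the Kripke model on $\langle X,S_\R\rangle$ in which
$p$ is true at $v$ iff $p\in v$. By Lemma~\ref{lem:bases}(2), condition (c) says
that
\begin{equation}\label{eq:c}
\R\B\Cb\quad\mbox{implies}\quad[\Cb]\subseteq S_\R([\B]).
\end{equation}

\begin{lemma}\label{lem:truth}
Let $\R$ be a modal relation and $\B$ a base.
\begin{enumerate}
\item $\Vdash_{\B,\R}\phi$ iff $N_\R,v\vDash\phi$ for all $v\in[\B]$.
\item $\Gamma\Vdash_{\B,\R}\phi$ iff $N_\R,v\vDash\phi$ for all $v\in[\B]$ such
that $N_\R,v\vDash\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (1) holds at all bases for the formulas in $\Gamma\cup\{\phi\}$, then (2)
follows. From left to right, use the extension $\M_v$ of $\B$ and
$[\M_v]=\{v\}$. From right to left, use $[\Cb]\subseteq[\B]$ for
$\Cb\supseteq\B$.

We prove (1) by induction on $\phi$. Atoms and $\bot$ are covered by
Lemma~\ref{lem:bases}(1), and implications by the preceding paragraph. Suppose
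$\Vdash_{\B,\R}\square\psi$, $u\in[\B]$, and $S_\R uv$. Then $\M_u\supseteq\B$
and $\R\M_u\M_v$, so $\psi$ holds at $\M_v$ and is true at $v$. Conversely,
suppose $\square\psi$ is true throughout $[\B]$, and let $\Cb\supseteq\B$ and
$\R\Cb\D$. By \eqref{eq:c}, $[\D]\subseteq S_\R([\Cb])\subseteq S_\R([\B])$. So
$\psi$ is true throughout $[\D]$, and it holds at $\D$. \qed
\end{proof}

The next lemma shows that modal relations give rise to every validity relation
that obeys classical logic. It is also needed in Section~\ref{sec:negative}.

\begin{lemma}\label{lem:normal}
Let $\R$ be any relation on $\Omega$ such that
$\Vdash_{\B,\R}\neg\neg\phi\to\phi$ for all $\B$ and $\phi$. There is a modal
relation $\R'$ such that, for all $\B$ and $\phi$, $\Vdash_{\B,\R}\phi$ iff
$\Vdash_{\B,\R'}\phi$.
\end{lemma}

\begin{proof}
We first claim that
\begin{equation}\label{eq:max}
\Vdash_{\B,\R}\phi\quad\mbox{iff}\quad
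\Vdash_{\M_v,\R}\phi\mbox{ for all }v\in[\B].
\end{equation}
From left to right, this is monotonicity. For the converse, let $\neg\phi$ hold
at $\Cb\supseteq\B$. If there were a $v\in[\Cb]$, then $\phi$, and hence $\bot$,
would hold at $\M_v$. So $\Cb$ is inconsistent. Thus $\neg\neg\phi$ holds at
$\B$, and so does $\phi$. This proves \eqref{eq:max}. In particular, every
formula holds at every inconsistent base.

Let $\R'$ consist of the pairs $(\M_u,\M_v)$ such that $v\in[\Cb]$ for some
$\Cb$ with $\R\M_u\Cb$. It relates only maximally-consistent bases, and so is a
modal relation. We show by induction that $\Vdash_{\M_u,\R}\phi$ iff
$N_{\R'},u\vDash\phi$. This is clear for atoms and $\bot$. The proper extensions
of $\M_u$ satisfy every formula, so implication is truth-functional at $\M_u$.
They satisfy $\square\psi$ in particular, so their $\R$-successors satisfy
$\psi$. Hence $\square\psi$ holds at $\M_u$ iff $\psi$ holds at all
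$\R$-successors of $\M_u$. By \eqref{eq:max}, this is so iff $\psi$ holds at all
$\M_v$ with $\R'\M_u\M_v$, which completes the induction. The lemma now follows
from \eqref{eq:max} and Lemma~\ref{lem:truth}. \qed
\end{proof}

\section{Soundness and Completeness}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\gamma$ be a small-complete normal logic that satisfies at least one of the
following:
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item some small $\gamma$-frame has a world that lies on no cycle;
\item $\gamma$ contains $T$;
\item $\gamma\subseteq S5$, and $\gamma$ is the logic of an elementary class of
frames that is closed under direct powers;
\item $\gamma$ is a Lemmon--Scott logic.
\end{enumerate}
Then, for every $\phi$, the following are equivalent:
\begin{enumerate}
\item $\Vdash^\gamma\phi$;
\item $\phi$ is valid on all $\gamma$-frames;
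\item $\phi$ is a theorem of $\gamma$.
\end{enumerate}
\end{theorem}

Small-completeness is automatic in cases (III) and (IV). Note that (I) asks for
just one world in one frame: the countermodels to non-theorems of $\gamma$ may
contain any cycles.

Statements 2 and 3 are equivalent because $\gamma$ is small-complete. The step
from 3 to 1 needs no hypothesis on $\gamma$.

\begin{theorem}[Completeness]\label{thm:complete}
For every normal logic $\gamma$, if $\Gamma\vDash^\gamma\phi$, then
$\Gamma\Vdash^\gamma\phi$. In particular, $\Vdash^\gamma\phi$ for every theorem
$\phi$ of $\gamma$.
\end{theorem}

\begin{proof}
Let $\R$ be a $\gamma$-modal relation. By condition (b), $v\mapsto\M_v$ is an
isomorphism from $\langle X,S_\R\rangle$ onto a generated subframe of
$\langle\Omega,\R\rangle$. So $\langle X,S_\R\rangle$ is a small $\gamma$-frame,
and Lemma~\ref{lem:truth}(2) applies. \qed
\end{proof}

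For the step from 1 to 3, we turn a Kripke countermodel into a $\gamma$-modal
relation. With one exception (Lemma~\ref{lem:cycle}), the constructions follow
this plan.
\begin{enumerate}
\item Code the worlds of the countermodel by pairwise incomparable valuations.
\item Extend the resulting relation so that all of $X$ becomes a $\gamma$-frame.
\item For each consistent base separately, find a $\gamma$-frame in which that
base could sit without violating \eqref{eq:c}.
\item Assemble these frames into one relation on $\Omega$.
\end{enumerate}
The last step is the same in all cases, so we deal with it first.

\begin{definition}
Let $S$ be a relation on $X$. A \emph{cover} of a consistent base $\B$, with
respect to $\gamma$ and $S$, consists of a small $\gamma$-frame $G$ and a map
$h$ from the worlds of $G$ to consistent bases such that
\begin{itemize}
\item $[h(g)]=[\B]$ for some $g$, and
\item $[h(g')]\subseteq S([h(g)])$ whenever $g'$ is a successor of $g$.
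\end{itemize}
\end{definition}

The map $h$ need not be injective, and covers of different bases need not be
compatible with one another.

\begin{lemma}\label{lem:extension}
Suppose that $\langle X,S\rangle$ is a $\gamma$-frame and that every base $\B$
with $|[\B]|\geq2$ has a cover. Then $S=S_\R$ for some $\gamma$-modal relation
$\R$.
\end{lemma}

\begin{proof}
A base $\B$ with $|[\B]|=1$ is covered by $\langle X,S\rangle$ itself, with
$h(v)=\M_v$. So we can choose a cover of every consistent base. Let $G$ be the
disjoint union of $\cc$ copies of each chosen cover, and let $h$ be the union of
their maps. Then $G$ is a $\gamma$-frame with $\cc$ worlds.

Let $H$ be a non-empty set of the form $[\B]$. Exactly $\cc$ worlds $g$ have
$[h(g)]=H$. By Lemma~\ref{lem:bases}(4), exactly $\cc$ bases $\Cb$ that are not
maximally-consistent have $[\Cb]=H$. Choosing a bijection for each $H$, we obtain
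a bijection $j$ from the worlds of $G$ onto the bases that are consistent but not
maximally so, with $[j(g)]=[h(g)]$ for all $g$.

Define $\R$ separately on three parts of $\Omega$, with no edges between the
parts. On the maximally-consistent bases, copy $S$ along $v\mapsto\M_v$. On the
other consistent bases, copy the relation of $G$ along $j$. On the inconsistent
bases, of which there are $\cc$ by Lemma~\ref{lem:bases}(4), place any copy of
$\langle X,S\rangle$.

Then $\langle\Omega,\R\rangle$ is a disjoint union of $\gamma$-frames, $S_\R=S$,
and conditions (a) and (b) hold. Condition \eqref{eq:c} holds on the first part
by definition, on the second because $[j(g)]=[h(g)]$, and on the third because
there $[\Cb]=\emptyset$. \qed
\end{proof}

Call $P\subseteq\At$ \emph{co-infinite} if $\At\setminus P$ is infinite. Given
such a $P$ and a model $\langle F,V\rangle$, write
$t(w)=\{p\in P:w\in V(p)\}$.

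\begin{definition}
A frame $F$ is \emph{$\gamma$-representable} if, for every co-infinite $P$ and
every model $\langle F,V\rangle$, there are a $\gamma$-modal relation $\R$ and a
p-morphism $e$ from $F$ into $\langle X,S_\R\rangle$ such that $e(w)\cap P=t(w)$
for all $w$.
\end{definition}

In that case, a formula with atoms in $P$ is true at $w$ iff it is true at
$e(w)$ in $N_\R$.

For step 1, we follow \cite{EP} in telling worlds apart by unused atoms. Let
$F=\langle W,R\rangle$ be small. Choose distinct atoms $a_i,b_i$ $(i\in\N)$
outside $P$, and distinct sets $I_w\subseteq\N$ $(w\in W)$. Put
\begin{equation}\label{eq:code}
e(w)=t(w)\cup\{a_i:i\in I_w\}\cup\{b_i:i\notin I_w\}.
\end{equation}
Distinct worlds receive valuations that are incomparable under inclusion. The
point of this is the following observation.

\begin{lemma}\label{lem:antichain}
Let $Y\subseteq X$ consist of pairwise incomparable valuations. If
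$|[\B]|\geq2$, then $[\B]$ has a member outside $Y$.
\end{lemma}

\begin{proof}
Take distinct $u,v\in[\B]$. If both are in $Y$, then $u\cap v$ is a proper subset
of $u$, and so is not in $Y$. It is in $[\B]$ by Lemma~\ref{lem:bases}(3). \qed
\end{proof}

We now carry out steps 2 and 3, beginning with case (I).

\begin{lemma}\label{lem:acyclic}
If some small $\gamma$-frame has a world that lies on no cycle, then every small
$\gamma$-frame is $\gamma$-representable.
\end{lemma}

\begin{proof}
Let $r$ be such a world, and let $E$ be the subframe that it generates. Then $r$
has no predecessor in $E$. So the remaining worlds of $E$ form a generated
subframe $E^-$, which may be empty. Let $F=\langle W,R\rangle$ be a small
$\gamma$-frame. It suffices to represent the disjoint union of $F$ and $E^-$, so
we may assume that $E^-$ is a generated subframe of $F$.

Define $e$ by \eqref{eq:code}. Let $S$ consist of
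\begin{itemize}
\item the pairs $(e(w),e(w'))$ with $Rww'$, and
\item the pairs $(u,e(y))$, where $u\in X\setminus e(W)$ and $y$ is a successor
of $r$ in $E$.
\end{itemize}
Then $e$ is an isomorphism from $F$ onto a generated subframe of
$\langle X,S\rangle$, and each $u\notin e(W)$ generates a copy of $E$. Hence
$\langle X,S\rangle$ is a $\gamma$-frame.

Let $|[\B]|\geq2$. By Lemma~\ref{lem:antichain}, there is a
$u\in[\B]\setminus e(W)$. Take $G=E$, with $h(r)=\B$ and $h(y)=\M_{e(y)}$ for $y$
in $E^-$. For an edge from $r$ to $y$, we have
$[h(y)]=\{e(y)\}\subseteq S(\{u\})\subseteq S([\B])$. The edges inside $E^-$ are
copied by $e$, and there are no edges into $r$. So this is a cover, and
Lemma~\ref{lem:extension} applies. \qed
\end{proof}

\begin{lemma}\label{lem:reflexive}
If $\gamma$ contains $T$, then every small $\gamma$-frame is
$\gamma$-representable.
\end{lemma}

\begin{proof}
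Such a frame $F=\langle W,R\rangle$ is reflexive. The one-point reflexive frame
is a p-morphic image of $F$, and so is a $\gamma$-frame. Define $e$ by
\eqref{eq:code}, and let $S$ be the copy of $R$ on $e(W)$ together with a loop at
every other valuation. Then $\langle X,S\rangle$ is a reflexive $\gamma$-frame.
Since $[\B]\subseteq S([\B])$, a single reflexive point, mapped to $\B$, covers
any consistent $\B$. Lemma~\ref{lem:extension} applies. \qed
\end{proof}

Neither lemma applies to $KDB$, for instance, whose frames need not be reflexive
although all their worlds lie on cycles. For such logics we obtain covers from
direct powers.

\begin{lemma}\label{lem:power}
Let $\gamma\subseteq S5$, and let $F$ be a countable $\gamma$-frame whose direct
power $F^\N$ is also a $\gamma$-frame. Then $F$ is $\gamma$-representable.
\end{lemma}

\begin{proof}
Let $F=\langle W,R\rangle$ and $Q=\At\setminus P$. Here we use the coding of
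\cite{EP}, in which each world omits an atom of its own. Choose distinct atoms
$q_*$ and $q_w$ $(w\in W)$ in $Q$, and put
\[
e(w)=t(w)\cup(Q\setminus\{q_w\}),\qquad U=X\setminus e(W).
\]
Distinct worlds again receive incomparable valuations. Let $S$ be the copy of $R$
on $e(W)$ together with $U\times U$. Universal frames are $\gamma$-frames, since
$\gamma\subseteq S5$. So $\langle X,S\rangle$ is a $\gamma$-frame.

The \emph{trace} of a base $\Cb$ is the set $\{w\in W:e(w)\in[\Cb]\}$. For
$A\subseteq W$, let
\[
\Cb_A=\{\,\Rightarrow q_w:w\in W\setminus A\,\}.
\]
The trace of $\Cb_A$ is $A$. Also $[\Cb_A]$ meets $U$, since it contains
$\At\setminus\{q_*\}$.

Let $|[\B]|\geq2$, and let $A$ be the trace of $\B$. By
Lemma~\ref{lem:antichain}, $[\B]$ meets $U$. If $A$ is empty, then
$[\B]\subseteq U=S([\B])$, and a single reflexive point covers $\B$. Otherwise,
choose $f_0\colon\N\to W$ with image $A$. On the small $\gamma$-frame $F^\N$,
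define
\[
h(f_0)=\B,\qquad h(f)=\Cb_{f(\N)}\quad\mbox{for }f\neq f_0 .
\]
For every $f$, the trace of $h(f)$ is $f(\N)$ and $[h(f)]$ meets $U$. If $f'$ is a
successor of $f$, then $f'(\N)\subseteq R(f(\N))$, and therefore
\[
[h(f')]\subseteq e(f'(\N))\cup U\subseteq e\bigl(R(f(\N))\bigr)\cup U=S([h(f)]).
\]
So this is a cover, and Lemma~\ref{lem:extension} applies. \qed
\end{proof}

The last construction is needed for Lemmon--Scott logics that are not contained
in $S5$. The \emph{directed $d$-cycle} is the frame on $\Z_d$ in which the only
successor of $i$ is $i+1$.

\begin{lemma}\label{lem:cycle}
If the directed $d$-cycle is a $\gamma$-frame, then it is
$\gamma$-representable.
\end{lemma}

\begin{proof}
As $P$ is co-infinite, we may identify $\At$ with $(P\sqcup\N)\times\Z_d$ so that
each $p\in P$ is $(p,0)$. The permutation $\sigma(a,i)=(a,i-1)$ of $\At$ acts on
valuations and on bases, and $[\sigma\B]=\sigma[\B]$ and
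$\sigma\M_v=\M_{\sigma v}$. Let $\R\B\Cb$ hold iff $\Cb=\sigma\B$. Then $\R$ is a
modal relation, and $S_\R uv$ iff $v=\sigma u$. Since $\sigma^d$ is the identity,
$\langle\Omega,\R\rangle$ is a disjoint union of directed cycles whose lengths
divide $d$. These are p-morphic images of the $d$-cycle, so $\R$ is a
$\gamma$-modal relation.

Let $v=\{(p,i):i\in\Z_d,\ p\in t(i)\}$, which is a proper subset of $\At$, and put
$e(i)=\sigma^iv$. Then $e$ is a p-morphism and $e(i)\cap P=t(i)$. \qed
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Let $\gamma$ be a normal logic that satisfies one of (I)--(IV), and suppose that
infinitely many atoms do not occur in $\Gamma$. If $\Gamma\Vdash^\gamma\phi$, then
$\Gamma\vDash^\gamma\phi$.
\end{theorem}

\begin{proof}
Suppose $\Gamma\nvDash^\gamma\phi$. It suffices to satisfy
$\Gamma\cup\{\neg\phi\}$ at a world $w$ of a $\gamma$-representable frame. Indeed,
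taking $P$ to be the set of atoms in $\Gamma\cup\{\phi\}$, we then obtain a
$\gamma$-modal relation $\R$ such that $N_\R,e(w)\vDash\Gamma\cup\{\neg\phi\}$. By
Lemma~\ref{lem:truth}(2), $\Gamma\nVdash_{\emptyset,\R}\phi$.

In cases (I) and (II), every small $\gamma$-frame is representable, by
Lemmas~\ref{lem:acyclic} and~\ref{lem:reflexive}.

In case (III), let $\mathcal K$ be the given class. Since
$\Gamma\nvdash^\gamma\phi$, every finite subset of $\Gamma\cup\{\neg\phi\}$ is
satisfiable on a member of $\mathcal K$. By compactness and the
L\"owenheim--Skolem theorem, applied to the standard translation, the whole set is
satisfiable on a countable member of $\mathcal K$. That frame is representable by
Lemma~\ref{lem:power}.

In case (IV), we may discard the tautological axiom with $k=l=m=n=0$. Condition
\eqref{eq:LS} is preserved by direct powers, as witnesses can be chosen in each
coordinate. If $l+n>0$, it holds in all universal frames. So if every axiom has
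$l+n>0$, we are in case (III).

Otherwise, some axiom has $l=n=0$ and $k+m>0$. It says that $R^kxy$ and $R^mxz$
imply $y=z$, and by symmetry we may take $k>0$. We may also assume that (I) fails.
In a small $\gamma$-frame, every world then lies on a cycle, and so there are walks
of every length into it and out of it. Suppose $Rwy$ and $Rwy'$. Choose $x$ with
$R^{k-1}xw$, and $z$ with $R^mxz$. Then $y=z=y'$. So every world has exactly one
successor and lies on a cycle. Each point-generated small $\gamma$-frame is
therefore a directed cycle, and is representable by Lemma~\ref{lem:cycle}. As
$\Gamma\cup\{\neg\phi\}$ is satisfiable on such a frame, we are done. \qed
\end{proof}

Taking $\Gamma=\emptyset$ in Theorems~\ref{thm:complete} and~\ref{thm:sound}
proves Theorem~\ref{thm:main}. If $\gamma$ is canonical and satisfies one of
(I)--(IV), they give more: $\Gamma\Vdash^\gamma\phi$ iff $\Gamma\vdash^\gamma\phi$,
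for every $\Gamma$ that omits infinitely many atoms. Some restriction on $\Gamma$
is unavoidable, because the clause for $\bot$ gives $\At\Vdash^\gamma\bot$.

We now derive the consequences listed in the introduction.

\begin{corollary}\label{cor:iff}
Let $\gamma$ be a normal logic that omits $D$ or contains one of $T$, $4$, and
$5$. Then $\gamma$ is captured iff it is small-complete.
\end{corollary}

\begin{proof}
Any captured logic is small-complete, by Theorem~\ref{thm:complete}. Conversely,
let $\gamma$ be small-complete. If it omits $D$, then some small $\gamma$-frame has
a world without successors, and (I) holds. If it contains $T$, then (II) holds. In
a transitive or euclidean frame, every world that lies on a cycle is reflexive. So
if $\gamma$ contains $4$ or $5$ and (I) fails, then all small $\gamma$-frames are
reflexive, and (II) holds by small-completeness. \qed
\end{proof}

The logics $GL$ and $Grz$ have the finite model property \cite{CZ}, as do all
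normal extensions of $K5$ \cite{Nagle} and of $S4.3$ \cite{Bull}. All of them are
therefore captured. The frame conditions of the first two are not first-order.

\begin{corollary}\label{cor:canonical}
A canonical logic that contains $T_1$, or contains no $T_n$, is captured.
\end{corollary}

\begin{proof}
The first alternative is (II). Under the second, the set
$\{\neg p\}\cup\{\square^np:n\geq1\}$ is consistent in the logic. A world of the
canonical frame that contains it lies on no cycle, so (I) holds. \qed
\end{proof}

\begin{corollary}\label{cor:horn}
The logic of any class of frames defined by equality-free Horn sentences, with
arbitrary quantifier prefixes, is captured.
\end{corollary}

\begin{proof}
Let $\mathcal K$ be the class and $\gamma$ its logic, which is small-complete. If
$\mathcal K$ is empty or has a non-serial member, Corollary~\ref{cor:iff} applies.
Otherwise, take $F\in\mathcal K$ and any universal frame $C$. The projection of
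$F\times C$ onto $F$ preserves and reflects the relation, so the two frames satisfy
the same equality-free sentences. Hence $F\times C\in\mathcal K$. The projection
onto $C$ is a p-morphism, because $F$ is serial. Thus $\gamma$ is valid on all
universal frames, and $\gamma\subseteq S5$. Horn sentences are preserved by direct
products \cite[Section 6.2]{CK}, so (III) holds. \qed
\end{proof}

\section{Multi-agent Logics}\label{sec:multi}

Suppose now that there is an operator $\square_a$ for each member $a$ of a finite
set of agents. We interpret $\square_a$ as in Definition~\ref{def:validity}, using a
modal relation $\R_a$. The family $(\R_a)_a$ is \emph{$\gamma$-modal} if
$\langle\Omega,(\R_a)_a\rangle$ is a $\gamma$-frame.

\begin{theorem}\label{thm:multi}
A normal multi-agent logic $\gamma$ is captured in each of the following cases:
\begin{enumerate}
\item $\gamma$ is small-complete and contains $\square_ap\to p$ for every $a$;
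\item $\gamma$ is the logic of an elementary class closed under direct powers, and
is valid on every frame all of whose relations are universal.
\end{enumerate}
\end{theorem}

\begin{proof}
The proofs of Lemma~\ref{lem:truth} and Theorem~\ref{thm:complete} apply with one
relation for each agent. Define a cover with respect to a family $(S_a)_a$ by
requiring $[h(g')]\subseteq S_a([h(g)])$ whenever $g'$ is an $a$-successor of $g$.
The bijection $j$ of Lemma~\ref{lem:extension} depends only on $h$, so it transports
all the relations at once. In Lemmas~\ref{lem:reflexive} and~\ref{lem:power}, the
maps $e$ and $h$ are defined without reference to the relation. We can therefore
define each $S_a$ from $R_a$ as we defined $S$ from $R$, and the same calculations
verify the covers for every $a$. Cases (II) and (III) of the proof of
Theorem~\ref{thm:sound} now give the result. \qed
\end{proof}

The second case includes multi-agent $S5$, the logic treated in \cite{EPS5}, and
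multi-agent $KD45$. More generally, each agent may be given any logic of the modal
cube, and inclusion axioms $\square_ap\to\square_bp$ may be added.

\section{A Sahlqvist Logic That Cannot Be Captured}\label{sec:negative}

Corollary~\ref{cor:canonical} leaves out the Sahlqvist logics that contain some
$T_n$ but not $T_1$. Some of these, such as $KDB$, fall under (III) or (IV). We show
that no definition of modal relation handles them all.

Let $\gamma^*$ be the normal logic with the three Sahlqvist axioms below, each shown
with its frame condition.
\[
\begin{array}{l@{\quad}l@{\qquad}l}
\mbox{(C1)} & \square^2p\to p & R^2xx\\
\mbox{(C2)} & p\to\square(\lozenge p\vee\lozenge^2p\vee\lozenge^3p) &
 Rxy\to Ryx\vee R^2yx\vee R^3yx\\
\mbox{(C3)} & p\wedge\square^2q\to\lozenge^3p\vee\lozenge q &
 R^3xx\vee\exists y\,(Rxy\wedge R^2xy)
\end{array}
\]
This logic contains $T_2$ and is contained in $S5$. By (C2), a walk of length $i$ in
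a $\gamma^*$-frame can be undone in at most $3i$ steps. Sahlqvist's theorem therefore
gives, for every $\psi$,
\begin{equation}\label{eq:back}
\neg\psi\to\square^i\neg\square^{\leq n}\psi\ \in\ \gamma^*
\qquad\mbox{whenever }n\geq3i.
\end{equation}
For distinct atoms $q$, $r$, and $s$, put
\begin{align*}
\alpha&=\square^{\leq15}q\wedge\neg r\wedge\square s\wedge\square^2\neg s,\\
\beta&=\square^{\leq9}r\wedge\neg q\wedge s\wedge\square^3\neg s,\\
\delta&=\neg(\alpha\wedge\lozenge^{22}\beta).
\end{align*}
A world satisfying $\alpha$ fails the second disjunct of (C3), and a world satisfying
$\beta$ fails the first. A $\gamma^*$-frame may contain one world of each kind. We
shall see that the intersection of the two corresponding bases would have to fail
both disjuncts.

\begin{lemma}\label{lem:nontheorem}
The formula $\delta$ is not a theorem of $\gamma^*$.
\end{lemma}

\begin{proof}
Take worlds $x_i$ $(i\in\Z_6)$, $y_i$ $(i\in\Z_{10})$, and $z_1,\dots,z_{16}$, with
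the following edges:
\begin{itemize}
\item from $x_i$ to $x_{i+2}$ and $x_{i+3}$;
\item from $y_i$ to $y_{i+1}$, $y_{i+2}$, and $y_{i+5}$;
\item a loop at each $z_i$, and edges in both directions between consecutive members
of the list $x_1,z_1,\dots,z_{16},y_3$.
\end{itemize}
Condition (C1) holds by $3+3=6$, $5+5=10$, and the loops. For (C2), the edges that
are not symmetric are the steps of $2$ in $\Z_6$, undone by $2+2$, and the steps of
$1$ and $2$ in $\Z_{10}$, undone by $2+2+5$ and $1+2+5$, respectively. The $x_i$ and
$z_i$ satisfy the first disjunct of (C3), and $y_i$ satisfies the second, with witness
$y_{i+2}$. So this is a $\gamma^*$-frame.

Make $q$ false only at $y_0$, make $r$ false only at $x_0$, and make $s$ true exactly
at $x_2$, $x_3$, and $y_0$. A walk between $x_0$ and $y_0$, in either direction, visits
every $z_i$, and so has length greater than $15$. The worlds reached from $x_0$ in one
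step are $x_2,x_3$, and those reached in two steps are $x_4,x_5,x_0$. Hence $\alpha$ is
true at $x_0$. No sum of three terms from $\{1,2,5\}$ is divisible by $10$, so a walk of
length $3$ from $y_0$ ends at $z_{16}$ or at some $y_i$ with $i\neq0$. Hence $\beta$ is
true at $y_0$. Finally,
\[
x_0,\ x_2,\ x_4,\ x_1,\ z_1,\dots,z_{16},\ y_3,\ y_5,\ y_0
\]
is a walk of length $22$. So $\delta$ is false at $x_0$. \qed
\end{proof}

\begin{theorem}\label{thm:negative}
Let $\R$ be any relation on $\Omega$ that satisfies the frame conditions (C1)--(C3).
If every theorem of $\gamma^*$ holds at every base given $\R$, then so does $\delta$.
Consequently, there is no class of relations on $\Omega$ satisfying (C1)--(C3) whose
valid formulas, under Definition~\ref{def:validity}, are exactly the theorems of
$\gamma^*$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:normal} and~\ref{lem:truth}, there is a Kripke model $N$ on $X$, in
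which $p$ is true at $v$ iff $p\in v$, such that
\[
\Vdash_{\Cb,\R}\psi\quad\mbox{iff}\quad N,w\vDash\psi\mbox{ for all }w\in[\Cb].
\]
All theorems of $\gamma^*$, including \eqref{eq:back}, are true throughout $N$. Also,
directly from the clause for $\square$,
\begin{equation}\label{eq:walk}
\mbox{if $\Vdash_{\Cb,\R}\square^i\psi$ and $\R^i\Cb\D$, then $\Vdash_{\D,\R}\psi$.}
\end{equation}

Suppose that $\delta$ fails at some base. Then there are $u,v\in X$ with
$N,u\vDash\alpha$ and $N,v\vDash\beta$. Let $\B=\M_u\cap\M_v$. By
Lemma~\ref{lem:bases}(3), $[\B]=\{u,v,u\cap v\}$. Note that $r$ is false at $u$ and at
$u\cap v$, and that $q$ is false at $v$ and at $u\cap v$. Applying (C3) to $\B$ gives two
cases.

Suppose first that $\R^3\B\B$. Let $\chi=\square^{\leq9}r\to\neg s$. The formula
$\square^3\chi$ is true at $v$, because $\square^3\neg s$ is. It is true at $u$ and at
$u\cap v$ by \eqref{eq:back}, because $r$ is false there. So $\square^3\chi$ holds at
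$\B$, and, by \eqref{eq:walk}, so does $\chi$. Then $\chi$ is true at $v$, contradicting
$\beta$.

Suppose instead that $\R\B\Cb$ and $\R^2\B\Cb$ for some $\Cb$. Let
$\varepsilon=\square^{\leq6}q$. The formulas $\square(\varepsilon\to s)$ and
$\square^2(\varepsilon\to\neg s)$ are true at $u$, by $\alpha$. They are true at $v$ and
at $u\cap v$ by \eqref{eq:back}, because $q$ is false there. So they hold at $\B$. By
\eqref{eq:walk}, both $\varepsilon\to s$ and $\varepsilon\to\neg s$ hold at $\Cb$, and so
$\neg\varepsilon$ is true throughout $[\Cb]$. By (C2), $\R^i\Cb\B$ for some
$i\in\{1,2,3\}$. By \eqref{eq:back}, $\square^i\neg\square^{\leq9}\varepsilon$ holds at
$\Cb$. Hence $\neg\square^{\leq9}\varepsilon$ holds at $\B$ and is true at $u$. This
contradicts the truth of $\square^{\leq15}q$ at $u$.

So $\delta$ holds at every base. The last statement follows by
Lemma~\ref{lem:nontheorem}. \qed
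\end{proof}

\section{Conclusion}

With the bases and validity clauses of \cite{EP}, one notion of modal relation suffices
for all Lemmon--Scott logics, all normal extensions of $K5$, and all small-complete
logics that omit $D$ or contain $T$ or $4$. Sahlqvist completeness carries over to logics
that contain $T_1$ or no $T_n$. It fails for a logic containing $T_2$, however modal
relations are defined, as long as the frame conditions are imposed on all bases.

Two matters remain open. We do not have a necessary and sufficient condition for a
Sahlqvist logic that contains some $T_n$, but not $T_1$, to be captured. We have also
treated $\lozenge$ only as an abbreviation, and make no claim about the independent
clause for it in \cite[Section 6]{EP}. It would be interesting to know which of the
logics considered here can be captured when that clause is required to be dual to the one
for $\square$.

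\end{document}
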